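\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\pcap}{\operatorname{cap}}

\title{\Large\bf Stability of Convexity in Flow Games with One Arc per Player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Zhang, and Fang showed that convex flow games with one arc per player and no public arcs arise only from funnel networks, once null arcs are deleted.
We ask how much of this structure remains when the supermodular inequality holds, for all pairs of coalitions, only up to an additive error $\eps$.
For every network with $m$ arcs, we find one feasible flow, supported on a funnel, whose paths give every coalition its maximum-flow value up to $O(\eps\log\log m)$.
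The game is therefore within this distance of a convex flow game.
The bound is optimal up to the factor $O(\log\log m)$, and for unit capacities it improves to $4\eps$.
For rational capacities, the flow can be computed in polynomial time without knowing $\eps$.
We also determine the exact multiplicative distance to the class of convex games.
For acyclic networks, it is the largest congestion caused by loading all paths to capacity.
\end{abstract}

\section{Introduction}

Convexity of a cooperative game requires the inequality $\gamma(S)+\gamma(T)\le\gamma(S\cup T)+\gamma(S\cap T)$ for all coalitions $S$ and $T$.
It places the Shapley value in the core~\cite{Shap71} and guarantees a population monotonic allocation scheme~\cite{Spru90}.
A game may miss convexity by very little, and the largest violation of these inequalities, its \emph{defect}, measures by how much.

In a \emph{flow game}~\cite{KZ82}, the value of a coalition is the maximum flow through the arcs it owns.
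Throughout, each arc is a distinct player.
Xiao, Zhang, and Fang~\cite{XZF26} characterized convexity in this model.
After null arcs are deleted, the network must be a \emph{funnel}: it is acyclic, and every source-to-sink path has an arc on no other such path.
In addition, all paths must fit into the network together at full capacity.
These conditions are fragile, since adding arcs of negligible capacity can create cycles and exponentially many paths while barely changing the game.
We ask whether the funnel persists in an approximate sense:
\begin{quote}
If a flow game has small defect, does a single funnel inside the network account for nearly the whole value of every coalition?
\end{quote}

Stability questions of this kind have been studied for arbitrary set functions.
Kalton and Roberts~\cite{KR83} proved that approximate additivity is stable with an absolute constant; see also~\cite{FFT20}.
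One-sided inequalities behave much worse.
Chierichetti, Dasgupta, and Kumar~\cite{CDK20} showed, in the equivalent submodular setting, that a function on $m$ elements with defect $\eps$ is within $O(\eps m^2)$ of a supermodular function.
They also constructed functions at distance $\Omega(\eps\sqrt m)$.
Their upper bound is the best earlier one that we know to apply to flow games, and its approximating function need not come from a network.
On the network side, Granot and Veinott~\cite{GV85} and Zhou, Jiang, and Shen~\cite{ZJS26} gave conditions for exact supermodularity and submodularity of optimal flow values.
Funnels were introduced by Millani, Molter, Niedermeier, and Sorge~\cite{MMNS20}, who measured the distance to a funnel by the number of deleted arcs.

We answer the question affirmatively.
In any network with $m$ arcs and defect $\eps$, there is a feasible flow on a funnel such that each coalition loses only $O(\eps\log\log m)$ by using just the paths of this flow that it owns.
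Lowering the capacities to this flow gives a convex flow game at that distance from the original one.
Every convex game is at distance at least $\eps/4$, so our game is within a factor $O(\log\log m)$ of the nearest one.
For rational capacities, it is found in polynomial time.
We remove the factor $\log\log m$ for unit capacities, but we do not know whether it can be removed in general.
We also solve the multiplicative version of the problem exactly.

The additive result has two main ingredients.
The first turns two flows whose supports share no path into two flows that do not interact, at a cost proportional to the defect.
The defects of such flows add up.
Repeated halving would then give a logarithmic bound.
The second ingredient recycles the discarded flow, so that doubling the number of halvings increases the loss by only a constant multiple of the defect.

Section~\ref{sec:prelim} fixes the notation.
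Section~\ref{sec:main} derives the consequences of a small defect, constructs the funnel, and treats multiplicative approximation and profit sharing.
Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Approximately Convex Games}

A \emph{game} on a finite set $E$ is a function $\nu:2^E\to\mathbb R$ with $\nu(\emptyset)=0$.
Its \emph{defect} is
\[
\max_{S,T\subseteq E}\bigl(\nu(S)+\nu(T)-\nu(S\cup T)-\nu(S\cap T)\bigr)\ge0,
\]
and it is \emph{convex} if its defect is zero.
The \emph{distance} between games $\nu$ and $\nu'$ is $\max_S|\nu(S)-\nu'(S)|$.
A game with defect $\eps$ is at distance at least $\eps/4$ from every convex game, since the expression above has four terms.

\subsection{Flow Games}

Let $D=(V,E;c;s,t)$ be a directed network with positive capacities and $m=|E|\ge2$.
Cycles, parallel arcs, and null arcs are allowed.
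Unless other ends are specified, a \emph{path} is a simple directed $s$-$t$ path, viewed as an arc set.
Its capacity is $\pcap(P)=\min_{e\in P}c(e)$.
An arc set is \emph{pathless} if it contains no path.
A \emph{cut of} $S\subseteq E$ is a set $K\subseteq S$ such that $S\setminus K$ is pathless.

For $u\in\mathbb R_{\ge0}^E$, write $u(K)=\sum_{e\in K}u(e)$.
Let $\gamma_u(S)$ be the maximum-flow value in $S$ under capacities $u$.
It equals the minimum of $u(K)$ over the cuts $K$ of $S$.
Let $\eps(u)$ be the defect of $\gamma_u$.
The flow game of $D$ is $\gamma=\gamma_c$.
We repeatedly use the inequality
\begin{equation}\label{eq:basic}
\gamma_u(S)+\gamma_u(T)\le\gamma_u(U)+\eps(u)
\qquad\text{if }S,T\subseteq U\text{ and }S\cap T\text{ is pathless}.
\end{equation}

A \emph{flow} $f$ is a non-negative combination of incidence vectors $\chi_P$ of paths whose support $E_f$ is acyclic.
Such a representation is a \emph{decomposition}, and its total weight is the \emph{value} $|f|$.
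A maximum flow can always be chosen in this form.
The flow \emph{uses} the arcs of $E_f$ and their ends.
If a vector $h$ with $0\le h\le f$ satisfies conservation outside $\{s,t\}$, then both $h$ and $f-h$ are flows, and $h$ is a \emph{subflow} of $f$.
Discarding the paths of a decomposition that meet an arc set $K$ lowers the value by at most $f(K)$.

We often take a flow $f$ as a capacity vector, in which case $\gamma_f(E)=|f|$.
Its \emph{hereditary defect} is
\[
\tau(f)=\sup\{\eps(h):h\text{ is a subflow of }f\}.
\]

\subsection{Funnels and Knots}

For a vertex $v$ used by a flow $f$, let $\pi^-(v)$ and $\pi^+(v)$ count the $s$-$v$ paths and the $v$-$t$ paths in $E_f$.
Along a path, $\pi^-$ is nondecreasing and $\pi^+$ is nonincreasing.
An arc $(v,v')\in E_f$ is \emph{private} if it lies on exactly one path of $E_f$, that is, if $\pi^-(v)=\pi^+(v')=1$.
We call $f$ a \emph{funnel flow} if every path in $E_f$ has a private arc.

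\begin{definition}[Knots]
A vertex $v$ is \emph{tangled} in $f$ if $\pi^-(v)\ge2$ and $\pi^+(v)\ge2$.
A \emph{knot} is the vertex set of a weakly connected component of the subgraph of $E_f$ induced by the tangled vertices.
For a vertex set $Q$, put
\[
b_Q(f)=\sum_{v\in Q}\max\{d_f^+(v)-1,0\},
\]
where $d_f^+$ is the outdegree in $E_f$.
The \emph{branching number} $b(f)$ is the maximum of $b_Q(f)$ over all knots $Q$, or zero if there are none.
\end{definition}

The tangled vertices of a path $P\subseteq E_f$ are consecutive, so $P$ meets at most one knot.
If it meets one, its \emph{trunk} is the subpath formed by its arcs with a tangled end.
Otherwise, its trunk is its first arc $(v,v')$ with $\pi^-(v')\ge2$ or $v'=t$, and this arc is private.
In both cases, the trunk starts at a vertex with $\pi^-=1$ and ends at a vertex with $\pi^+=1$.
Consequently,
\begin{equation}\label{eq:trunk}
\text{a union of paths of $E_f$ that contains the trunk of $P$ contains all of $P$.}
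\end{equation}

The last vertex of a knot in topological order has outdegree at least two.
Thus $b(f)=0$ implies that there is no knot, and hence that $f$ is a funnel flow; compare~\cite[Lemma~2]{XZF26}.
Moreover, $b(f)<m$, and $b(g)\le b(f)$ whenever $E_g\subseteq E_f$.

If $g$ is a funnel flow, then in any decomposition the weight $z_P$ of a path $P\subseteq E_g$ equals the value of $g$ on a private arc of $P$.
No subflow can put more weight on $P$, so
\begin{equation}\label{eq:funnelgame}
\gamma_g(S)=\sum_{P\subseteq S\cap E_g}z_P.
\end{equation}
This is a non-negative combination of unanimity games and is therefore convex, as in~\cite[Theorem~1]{XZF26}.

\section{Approximating Flow Games by Convex Games}\label{sec:main}

We begin by showing that a small defect passes to all subflows.
We then split a flow into parts that do not interact, and use these splittings to reduce the branching number to zero.
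Theorem~\ref{thm:additive} states the resulting additive bound, and Theorem~\ref{thm:multiplicative} gives its multiplicative counterpart.

\subsection{Consequences of a Small Defect}

The first lemma reduces the approximation of all coalition values to the approximation of one value.

\begin{lemma}[Nearly maximum flows]\label{lem:near}
Let $u\in\mathbb R^E_{\ge0}$, and let $h\le u$ be a flow with $E_h\subseteq U\subseteq E$.
Then
\[
\gamma_u(S)-\gamma_h(S)\le\eps(u)+\gamma_u(U)-|h|\qquad\text{for every }S\subseteq U.
\]
\end{lemma}

\begin{proof}
Choose a cut $K$ of $S$ with $h(K)=\gamma_h(S)$, and put $T=U\setminus K$.
Then $S\cap T$ is pathless and $\gamma_u(T)\ge|h|-h(K)$.
Now apply~\eqref{eq:basic}.
\end{proof}

Two flows $h_1,h_2$ are \emph{separated} if $E_{h_1}\cap E_{h_2}$ is pathless.
Their paths may still cross a cut many times, but a small defect limits this behavior.

\begin{lemma}[One-way cuts]\label{lem:cut}
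Let the flow $f$ be the sum of separated flows $h_1,h_2$.
There are subflows $h_i'\le h_i$ and a vertex set $Y$ with $s\in Y$ and $t\notin Y$ such that
\[
|h_1'|+|h_2'|\ge|f|-3\eps(f),
\]
no arc used by $h_1'+h_2'$ enters $Y$, and no arc leaving $Y$ is used by both $h_1'$ and $h_2'$.
\end{lemma}

\begin{proof}
We extend minimum cuts of the two supports to a nearly minimum cut of $E$.
Write $\eps=\eps(f)$.
Let $K_i$ be a minimum cut of $E_{h_i}$ under capacities $f$, and put $\eta_i=f(K_i)-|h_i|\ge0$.
By~\eqref{eq:basic}, $\eta_1+\eta_2\le\eps$.
Since $h_1(K_1)\ge|h_1|$, we have $h_2(K_1)\le\eta_1$, and hence
\[
\gamma_f(E_{h_2}\setminus K_1)\ge|h_2|-\eta_1.
\]
Applying~\eqref{eq:basic} to $E\setminus K_1$ and $E_{h_1}$ gives
\[
\gamma_f(E\setminus K_1)\le|f|+\eps-f(K_1)=|h_2|-\eta_1+\eps.
\]
The sets $U_0=E\setminus(K_1\cup K_2)$ and $E_{h_2}\setminus K_1$ lie in $E\setminus K_1$ and have a pathless intersection.
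A third application of~\eqref{eq:basic} gives $\gamma_f(U_0)\le2\eps$.

Let $K_0$ be a minimum cut of $U_0$, and let $Y$ consist of the vertices reachable from $s$ in $U_0\setminus K_0$.
Then $t\notin Y$, and every arc leaving $Y$ lies in $K_0\cup K_1\cup K_2$.
Decompose $h_1$ and $h_2$, and put $n(P)=\sum_{j=0}^2|P\cap K_j|$.
Every path of $h_i$ meets $K_i$, while the weighted sum of $n(P)$ over both decompositions is $\sum_jf(K_j)\le|f|+3\eps$.
Discarding the paths with $n(P)\ge2$ therefore costs at most $3\eps$.
Each remaining path of $h_i$ leaves $Y$ exactly once, through an arc of $K_i\setminus K_{3-i}$, and so never enters $Y$.
\end{proof}

In this setting, put $f'=h_1'+h_2'$, let $L_i$ be the set of arcs leaving $Y$ that $h_i'$ uses, and define
\begin{equation}\label{eq:U}
U_i=E_{f'}\setminus L_{3-i}.
\end{equation}
Every path in $E_{f'}$ has exactly one arc in $L_1\cup L_2$, so it lies in exactly one of $U_1,U_2$.

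\begin{proposition}[Heredity]\label{prop:heredity}
Every flow $f$ satisfies $\tau(f)\le29\eps(f)$.
If $f$ is a maximum flow of $D$, then $\tau(f)\le87\eps(c)$.
\end{proposition}

\begin{proof}
We approximate the games of the extreme subflows and then average.
Write $\eps=\eps(f)$, and fix a minimum cut $K_S$ of each coalition $S$ under capacities $f$.
The subflows of $f$ form a polytope.
Let $h_1$ be an extreme point, and put $h_2=f-h_1$.
These flows are separated: a path $P$ in both supports would make $h_1\pm\theta\chi_P$ subflows for small $\theta>0$.

Apply Lemma~\ref{lem:cut}, and define $\nu_i(S)=\gamma_f(S\cap U_i)$ with $U_i$ as in~\eqref{eq:U}.
Each $\nu_i$ has defect at most $\eps$.
We have $\gamma_f(U_i)\ge|h_i'|$ and, by~\eqref{eq:basic}, $\gamma_f(U_1)+\gamma_f(U_2)\le|f|+\eps$.
Hence $\gamma_f(U_i)-|h_i'|\le4\eps$.
Lemma~\ref{lem:near}, applied to $h_i'$ in $U_i$ and to $f'$ in $E$, gives
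\[
\gamma_{h_i}(S)\ge\nu_i(S)-5\eps,
\qquad
\gamma_f(S)\le\gamma_{f'}(S)+4\eps\le\nu_1(S)+\nu_2(S)+4\eps.
\]
It follows that
\[
h_1(K_S)=\gamma_f(S)-h_2(K_S)\le\gamma_f(S)-\gamma_{h_2}(S)\le\nu_1(S)+9\eps.
\]

Write an arbitrary subflow $h$ as a convex combination of extreme points, and let $\nu$ be the same combination of their games $\nu_1$.
The defect of $\nu$ is at most $\eps$.
Since $\gamma_h(S)$ is concave in $h$ and $h(K_S)$ is linear in $h$,
\[
\nu(S)-5\eps\le\gamma_h(S)\le h(K_S)\le\nu(S)+9\eps.
\]
Thus $\eps(h)\le\eps+2(5+9)\eps=29\eps$.
If $f$ is a maximum flow of $D$, then Lemma~\ref{lem:near} gives $\gamma-\eps(c)\le\gamma_f\le\gamma$, so $\eps(f)\le3\eps(c)$.
\end{proof}

\subsection{Splitting into Independent Flows}

\begin{definition}[Independence]
Two flows $h_1,h_2$ whose sum is a flow are \emph{independent} if they are separated and no tangled vertex of $h_1+h_2$ is used by both.
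\end{definition}

Independence is preserved when $h_1$ and $h_2$ are replaced by subflows.

\begin{lemma}[Independent sums]\label{lem:sum}
If $h_1,h_2$ are independent and $h=h_1+h_2$, then
\[
b(h)\le\max\{b(h_1),b(h_2)\},\qquad \tau(h_1)+\tau(h_2)\le\tau(h).
\]
\end{lemma}

\begin{proof}
We first assign each path $P\subseteq E_h$ to one of the two flows.
Adjacent tangled vertices of $h$ are used by the same $h_i$, and separation prevents a private arc from being used by both.
Hence the trunk of $P$ lies in $E_{h_i}\setminus E_{h_{3-i}}$ for one index $i$, which we call the \emph{type} of $P$.
By~\eqref{eq:trunk}, $P\subseteq E_{h_i}$.
All paths through a given knot of $h$ have the same type $i$.
Its vertices are therefore tangled in $h_i$ and have the same incident arcs there.
This proves the first inequality.

We next show that, in any decomposition of $h$, the paths of type $i$ sum to $h_i$.
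Denote their sum by $h_i^*$.
The vector $h_1^*-h_1=h_2-h_2^*$ satisfies conservation and is supported on $E_{h_1}\cap E_{h_2}$.
An arc of this intersection is not private and has no tangled end.
So either both its ends satisfy $\pi^-=1<\pi^+$, or both satisfy $\pi^+=1<\pi^-$.
Such arcs form an undirected forest in which $s$ and $t$ are not connected.
A nonzero vector on this forest violates conservation at a nonterminal leaf of its support.
Thus $h_i^*=h_i$.
A decomposition of any subflow of $h$ extends to one of $h$, so its paths of type $i$ sum to a subflow of $h_i$.

Choose coalitions $S_i,T_i$ attaining $\eps(h_i)$.
We may replace each by the union of the paths of $E_{h_i}$ that it contains.
Put $S=S_1\cup S_2$ and $T=T_1\cup T_2$.
By~\eqref{eq:trunk}, a path of type $i$ in $S$, $T$, or $S\cup T$ lies in $S_i$, $T_i$, or $S_i\cup T_i$, respectively.
The preceding paragraph therefore gives
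\[
\gamma_h(S\cup T)\le\sum_i\gamma_{h_i}(S_i\cup T_i),\qquad
\gamma_h(S\cap T)\le\sum_i\gamma_{h_i}(S_i\cap T_i).
\]
Also, $\gamma_h(S)\ge\sum_i\gamma_{h_i}(S_i)$, and similarly for $T$.
Hence $\eps(h)\ge\eps(h_1)+\eps(h_2)$.
Applying this to arbitrary subflows of $h_1$ and $h_2$ proves the second inequality.
\end{proof}

The next proposition is the main structural step.

\begin{proposition}[From separation to independence]\label{prop:split}
Let the flow $f$ be the sum of separated flows $h_1,h_2$.
There are independent flows $g_1,g_2$ such that
\[
g_1+g_2\le f,\qquad E_{g_i}\subseteq E_{h_i},\qquad |g_i|\le|h_i|,\qquad |g_1|+|g_2|\ge|f|-11\tau(f).
\]
\end{proposition}

\begin{proof}
We reroute the two flows so that they begin in a common out-tree and end in a common in-tree, and then remove all other contacts.
Fix $\tau=\tau(f)$.
At a cost of $3\tau$, replace $h_1,h_2,f$ by the flows $h_1',h_2',f'$ of Lemma~\ref{lem:cut}.
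Every subflow of the new $f$ has defect at most $\tau$.
Keep the notation $Y,L_i,U_i$, and note that $\gamma_f(U_i)=f(L_i)=|h_i|$.
All arcs below belong to $E_f$.

\medskip\noindent\emph{Step 1: Rerouting.}
We construct subflows $r_1,r_2$ of $f$, whose sum may exceed $f$.
Set $r_i=h_i$ on $L_1\cup L_2$.
Process the used vertices $v\in Y\setminus\{s\}$ in reverse topological order.
When $v$ is reached, $r_i$ is already defined on its outgoing arcs; let $\rho_i$ be its total there.
By conservation, $\rho_i$ is at most the total of $f$ on the incoming arcs.
Let $e^*$ be an incoming arc maximizing $f$.
\begin{enumerate}
\item[(a)] If $\rho_1,\rho_2\le f(e^*)$, set $r_i(e^*)=\rho_i$ and set $r_i=0$ on all other incoming arcs.
\item[(b)] Otherwise, say $\rho_2>f(e^*)$.
Distribute $\rho_1$ over the incoming arcs, within the bounds $f$, so that each is empty or full with the possible exception of one arc $e$.
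Since $\rho_2>f(e)$, we can distribute $\rho_2$ within the bounds $f$ so that $r_2(e)=f(e)$.
\end{enumerate}
Apply the mirror-image rule to the used vertices of $V\setminus(Y\cup\{t\})$, in forward topological order.
Then $r_i$ is a subflow of $f$ with $|r_i|=|h_i|$ and $E_{r_i}\subseteq U_i$.
Put $r=r_1+r_2$.

Call an arc $e$ \emph{open} if $0<r_i(e)<f(e)$ for both $i$.
Let $X$ be the set of vertices reachable from $s$ through open arcs, and let $X'$ be the set of vertices that reach $t$ through open arcs.
No arc of $L_1\cup L_2$ is open, so $X\subseteq Y$ and $X'\subseteq V\setminus Y$.
Rule~(b) leaves no incoming arc open, so rule~(a) was applied at every vertex of $X\setminus\{s\}$.
Consequently, no arc of $E_r$ enters $X$, and $E_r$ induces an out-tree on $X$ rooted at $s$.
Symmetrically, no arc of $E_r$ leaves $X'$, and $E_r$ induces an in-tree on $X'$ rooted at $t$.
An arc $e$ leaving $X$ or entering $X'$ is not open, and hence
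\begin{equation}\label{eq:boundary}
\min\{r_1(e),r_2(e)\}=\max\{r(e)-f(e),0\}.
\end{equation}

\medskip\noindent\emph{Step 2: Bounding the overload.}
Let $A\subseteq E_r$ be a set of arcs with tails in $X$, no two of which lie on a common path of $E_r$.
We claim that
\begin{equation}\label{eq:overload}
r(A)-f(A)\le\tau.
\end{equation}
Let $S$ be the union of the paths meeting $A$ in a decomposition of $r_1$, and put $T=U_1\setminus A$.
Then $\gamma_f(S)\ge r_1(A)$.
The flow $f-r_2$ has value $|h_1|$ and is supported in $U_1$, so $\gamma_f(T)\ge|h_1|-f(A)+r_2(A)$.
Any path in $S$ leaves $X$ through an arc of one of the selected paths.
The two paths agree up to and including that arc, so both meet $A$.
Thus $S\cap T$ is pathless, and~\eqref{eq:basic} with $U=U_1$ proves~\eqref{eq:overload}.
The symmetric statement holds for arcs with heads in $X'$.

\medskip\noindent\emph{Step 3: Removing the overload.}
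Fix decompositions of $r_1$ and $r_2$.
For each arc leaving $X$ that both flows use, choose a flow with the smaller value on it and discard that flow's paths through it.
By~\eqref{eq:boundary} and~\eqref{eq:overload}, this costs at most $\tau$.
Treat the arcs entering $X'$ in the same way, comparing the original values of $r_1$ and $r_2$.

Next, scan the arcs of the out-tree on $X$ from the leaves toward $s$.
Whenever the current load on an arc $e$ exceeds $f(e)$, lower the weights of paths through $e$ until the load is $f(e)$.
Let $A$ consist of the arcs at which a reduction occurred and which have no such arc between them and $s$.
Each reduced path contains exactly one arc $e\in A$ and was reduced no later than the scan of $e$.
The total reduction is therefore at most $r(A)-f(A)\le\tau$.
Treat the in-tree on $X'$ symmetrically.

At a total cost of $4\tau$, we obtain flows $q_i\le r_i$.
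No arc leaving $X$ or entering $X'$ is used by both, and $q=q_1+q_2$ is at most $f$ on every arc with an end in $X\cup X'$.

\medskip\noindent\emph{Step 4: Removing the other contacts.}
Since $q/2$ is a subflow of $f$, we have $\eps(q)\le2\tau$.
Let $A_i$ and $B_i$ be the sets of arcs used by $q_i$ that leave $X$ and enter $X'$, respectively.
Put $W=E_q\setminus(A_2\cup B_1)$.
Both $W$ and $E_{q_1}$ lie in $E_q\setminus A_2$, and $\gamma_q(E_q\setminus A_2)\le q(A_1)=|q_1|$.
Their intersection has no arc entering $X'$.
By~\eqref{eq:basic}, $\gamma_q(W)\le2\tau$.

Let $K$ be a minimum cut of $W$ under capacities $q$.
Discard the paths meeting $K$, at a cost of at most $2\tau$, and call the remaining flows $p_1,p_2$.
Suppose that both use a vertex $v\notin X\cup X'$.
An $s$-$v$ path of $p_1$ does not enter $X'$, and a $v$-$t$ path of $p_2$ does not meet $X$.
Their concatenation is thus a path in $W\setminus K$, a contradiction.
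All common vertices of $p_1,p_2$ therefore lie in $X\cup X'$, where no vertex is tangled.
The two flows are separated by the arcs leaving $X$, so they are independent.
Furthermore, $p_1+p_2\le f$, because an arc with no end in $X\cup X'$ is used by at most one of them.

\medskip\noindent\emph{Step 5: Restoring the supports.}
Put $\ell_i=|h_i|-|p_i|\ge0$, so that $\ell_1+\ell_2\le6\tau$.
Let $g_i$ be a maximum flow in $E_{h_i}$ under capacities $p_i$.
Lemma~\ref{lem:near}, with $u=f$, $h=p_i$, $U=U_i$, and $S=E_{h_i}$, gives $|g_i|\ge|h_i|-\tau-\ell_i$.
Since $g_i\le p_i$, the flows $g_1,g_2$ are independent and their sum is at most $f$.
The total loss is at most $3\tau+6\tau+2\tau=11\tau$.
\end{proof}

We write $\textsc{Split}(h_1,h_2)$ for the pair $(g_1,g_2)$ just constructed.
The following lemma supplies a separated pair that simplifies every knot.
It uses the standard greedy path decomposition with fixed arc priorities.

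\begin{lemma}[Halving]\label{lem:halve}
Every flow $f$ is a sum of separated flows $h_1,h_2$ with $b(h_1),b(h_2)\le b(f)/2$.
\end{lemma}

\begin{proof}
We treat each knot on its own.
Decompose $f$, let $f_Q$ be the sum of the paths meeting the knot $Q$, and let $f_0$ be the sum of the paths meeting no knot.
Order the outgoing arcs at every vertex.
For a fixed knot $Q$, start with $r_0=f_Q$.
Let $P_j$ be the path that always takes the first outgoing arc used by $r_{j-1}$.
Obtain $r_j$ by subtracting the largest possible multiple of $\chi_{P_j}$ from $r_{j-1}$.
Stop at the first $j$ with $b_Q(r_j)\le b_Q(f)/2$; note that $j\ge1$.
Put $h_{1,Q}=f_Q-r_j$ and $h_{2,Q}=r_j$.

An arc used by both $h_{1,Q}$ and $r_{j-1}$ was first at its tail when it was selected, so it is still first in $r_{j-1}$.
These two flows thus share at most one outgoing arc at each vertex, which gives
\[
b_Q(h_{1,Q})\le b_Q(f)-b_Q(r_{j-1})<b_Q(f)/2.
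\]
Also, only $P_j$ could lie in the supports of both $h_{1,Q}$ and $h_{2,Q}$, and $r_j$ vanishes on one of its arcs.
Hence these flows are separated.

Set $h_1=f_0+\sum_Qh_{1,Q}$ and $h_2=\sum_Qh_{2,Q}$.
Each knot of $h_i$ lies in a knot of $f$, so $b(h_i)\le b(f)/2$.
Suppose that a path $P$ lies in both supports.
If $P$ meets a knot $Q$ of $f$, its trunk is used only by $f_Q$, and~\eqref{eq:trunk} contradicts the separation of $h_{1,Q}$ and $h_{2,Q}$.
Otherwise, $P$ has a private arc, and $h_2$ does not use this arc.
Thus $h_1,h_2$ are separated.
\end{proof}

\subsection{Constructing the Funnel}

Lemma~\ref{lem:halve} and Proposition~\ref{prop:split} halve the branching number at a cost of $11\tau(f)$.
Algorithm~\ref{alg:reduce} achieves the effect of $2^j$ halvings at a cost linear in $j$.
It first applies the previous level of the recursion, and then tries several times to recover value from the discarded flow.
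In some round, little is recovered.
In that round, the earlier loss can be charged to the discarded flow and the later loss to the retained flow.
The two are independent, so these charges share one budget.

\begin{algorithm}[ht]
\caption{$\textsc{Reduce}(j,f)$}\label{alg:reduce}
\begin{algorithmic}[1]
\If{$j=0$}
  \State Write $f=h_1+h_2$ as in Lemma~\ref{lem:halve}
  \State \Return the sum of the two flows in $\textsc{Split}(h_1,h_2)$
\EndIf
\State $g_0\gets\textsc{Reduce}(j-1,f)$
\For{$k=1,\dots,3j-2$}
  \State Let $\bar g_k$ be a maximum flow in $E_{g_{k-1}}$ under capacities $f$
  \State $(p_k,q_k)\gets\textsc{Split}(\bar g_k,f-\bar g_k)$
  \State $g_k\gets p_k+\textsc{Reduce}(j-1,q_k)$
\EndFor
\State Choose $k\ge1$ minimizing $|g_k|-|g_{k-1}|$
\State \Return $\textsc{Reduce}(j-1,p_k)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Recycling]\label{prop:reduce}
For every flow $f$ and integer $j\ge0$, $\textsc{Reduce}(j,f)$ returns a subflow $g$ of $f$ with
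\[
b(g)\le\frac{b(f)}{2^{2^j}},\qquad |g|\ge|f|-11(3j+1)\tau(f).
\]
\end{proposition}

\begin{proof}
We use induction on $j$.
The case $j=0$ follows from Lemma~\ref{lem:halve}, Proposition~\ref{prop:split}, and Lemma~\ref{lem:sum}.
For $j\ge1$, put $\tau=\tau(f)$, $N=2^{2^{j-1}}$, and $a=11(3j-2)$.
The flows $\bar g_k$ and $f-\bar g_k$ are separated, since a path in both supports would augment $\bar g_k$.
Every call to \textsc{Split} is therefore valid, and $g_k\le p_k+q_k\le f$.

We have $b(g_0)\le b(f)/N$ and $E_{p_k}\subseteq E_{g_{k-1}}$.
The two summands of $g_k$ are independent, and the second has branching number at most $b(q_k)/N\le b(f)/N$.
By Lemma~\ref{lem:sum} and induction on $k$, all $p_k$ and $g_k$ have branching number at most $b(f)/N$.
Hence $b(g)\le b(f)/N^2$, as required.

The increments $|g_k|-|g_{k-1}|$ sum to at most $|f|-|g_0|\le a\tau$.
The chosen increment is therefore at most $11\tau$.
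For this $k$, Proposition~\ref{prop:split} and the induction hypothesis give
\begin{align*}
|p_k|&\ge|\bar g_k|-11\tau\ge|g_{k-1}|-11\tau\ge|g_k|-22\tau,\\
|g_k|&\ge|p_k|+|q_k|-a\tau(q_k)\ge|f|-11\tau-a\tau(q_k).
\end{align*}
Lemma~\ref{lem:sum} gives $\tau(p_k)+\tau(q_k)\le\tau(p_k+q_k)\le\tau$.
Consequently,
\[
|g|\ge|p_k|-a\tau(p_k)\ge|f|-33\tau-a\bigl(\tau(p_k)+\tau(q_k)\bigr)\ge|f|-(a+33)\tau.
\]
Since $a+33=11(3j+1)$, the proof is complete.
\end{proof}

\begin{theorem}[Additive stability]\label{thm:additive}
Let $\gamma$ be the flow game, with one arc per player, of a network with $m\ge2$ arcs.
Let $\eps$ be its defect, and put $J=\lceil\log_2\log_2m\rceil$.
There is a funnel flow $g\le c$ whose convex game $\gamma_g$ satisfies
\[
0\le\gamma(S)-\gamma_g(S)\le1000\,(3J+1)\,\eps\qquad\text{for every }S\subseteq E.
\]
For rational capacities, $g$ can be computed in polynomial time without knowing $\eps$.
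\end{theorem}

\begin{proof}
Let $f$ be a maximum flow with acyclic support, and put $g=\textsc{Reduce}(J,f)$.
Since $b(f)<m\le2^{2^J}$, Proposition~\ref{prop:reduce} gives $b(g)=0$.
Thus $g$ is a funnel flow, and $\gamma_g$ is convex by~\eqref{eq:funnelgame}.
Propositions~\ref{prop:heredity} and~\ref{prop:reduce} give
\[
\gamma(E)-|g|\le11(3J+1)\cdot87\eps=957(3J+1)\eps.
\]
Lemma~\ref{lem:near} with $u=c$ and $U=E$ now proves the error bound.

For the running time, scale the capacities to integers.
Every construction in the algorithm can be carried out with integral flows, each bounded by $c$, and none refers to $\eps$ or $\tau$.
One call to \textsc{Split} needs a constant number of maximum flows, path decompositions, and scans of the network.
Lemma~\ref{lem:halve} needs at most $m$ subtractions per knot.
If $T_j$ is the number of calls to \textsc{Split} in $\textsc{Reduce}(j,\cdot)$, then $T_0=1$ and $T_j=3jT_{j-1}+3j-2$.
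Hence $T_J+1\le2\cdot3^JJ!=m^{o(1)}$, and the total time is polynomial.
\end{proof}

We have not optimized the constant.
For unit capacities, a direct argument gives a small constant and no dependence on $m$.

\begin{proposition}[Unit capacities]\label{prop:unit}
If all capacities equal one, there is a funnel flow $g\le c$ with $0\le\gamma-\gamma_g\le4\eps(c)$.
\end{proposition}

\begin{proof}
Decompose an integral acyclic maximum flow into arc-disjoint paths, and call two of them adjacent if they share an internal vertex.
The isolated paths sum to a funnel flow $g$.
Partition the remaining paths into stars of the adjacency graph, each with at least one leaf.
Consider a star with center $P_0$ and leaves $P_1,\dots,P_r$.
Choose a common internal vertex $v_i$ of $P_i$ and $P_0$, number the leaves in the order of these vertices along $P_0$, and put $v_0=s$.
For each even $i$ with $0\le i<r$, follow $P_i$ to $v_i$, then $P_0$ to $v_{i+1}$, and then $P_{i+1}$ to $t$.
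This produces $\lceil r/2\rceil\ge(r+1)/3$ arc-disjoint new paths.

Let $n$ be the number of new paths over all stars, and let $T$ be their union.
Let $S$ be the union of the $n$ original paths on which they start.
The two coalitions have the same $n$ arcs leaving $s$ and no common arc entering $t$.
Therefore $\eps(c)\ge n+n-n=n$.
Thus $\gamma(E)-|g|\le3n\le3\eps(c)$, and Lemma~\ref{lem:near} applies.
\end{proof}

The next example explains why Theorem~\ref{thm:additive} compares coalition values.
Neither the capacity vector nor the sum of the path capacities obeys a comparable bound.

\begin{example}\label{ex:series}
Connect $k\ge2$ stages in series, each consisting of two parallel arcs with capacities $1$ and $1/k$.
The game exceeds the unanimity game of the unit arcs by an amount between $0$ and $1/k$, so its defect is at most $2/k$.
A convex flow game satisfies $\gamma(E)=\sum_P\pcap(P)$~\cite[Theorem~1]{XZF26}, but here the two sides differ by $(2^k-2)/k$.
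Moreover, suppose that $c'\ge0$ and $\|c-c'\|_1<1-1/k$.
Then $c'$ is positive on every unit arc and on both arcs of at least two stages.
Its support is not a funnel, so $\gamma_{c'}$ is not convex, by the same theorem.
\end{example}

\subsection{Multiplicative Distance to Convexity}

Assume that $\gamma(E)>0$.
Let $\alpha(D)$ be the infimum of all $\alpha$ for which some convex game $\nu$ satisfies $\gamma\le\nu\le\alpha\gamma$.
Define the \emph{path-sum game} by
\[
\Pi(S)=\sum_{P\subseteq S}\pcap(P).
\]
By~\cite[Theorem~1]{XZF26}, $\gamma$ is convex exactly when $\gamma=\Pi$.
We show that $\Pi$ is an optimal multiplicative approximation for every network.

\begin{theorem}[Multiplicative distance]\label{thm:multiplicative}
Among the convex games that dominate $\gamma$ and vanish on all pathless coalitions, $\Pi$ is pointwise least.
Consequently,
\[
\alpha(D)=\max_{S:\,\gamma(S)>0}\frac{\Pi(S)}{\gamma(S)}.
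\]
If $D$ is acyclic, then
\begin{equation}\label{eq:congestion}
\alpha(D)=\max_{e\in E}\frac1{c(e)}\sum_{P\ni e}\pcap(P),
\end{equation}
and this number can be computed in polynomial time for rational capacities.
\end{theorem}

\begin{proof}
The game $\Pi$ is convex, dominates $\gamma$, and vanishes on pathless coalitions.
Let $\nu$ be any game with these properties, and fix a coalition $S$ containing a path.
For a prefix $R$ of a path in $S$, let $S_R$ be the union of the paths in $S$ beginning with $R$.
We show by backward induction on $R$ that $\nu(S_R)$ is at least the sum of the capacities of these paths.

If $R$ ends at $t$, this follows from $\nu\ge\gamma$.
Otherwise, let $R$ end at $v$, and let $R_1,\dots,R_k$ be the prefixes extending it by one arc.
Every path in $S_R$ begins with $R$.
Each $S_{R_i}$ contains exactly one arc leaving $v$, and these arcs are distinct.
Hence $S_{R_i}\cap\bigcup_{l<i}S_{R_l}$ is pathless.
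Convexity gives $\nu(S_R)\ge\sum_i\nu(S_{R_i})$, completing the induction.
A non-negative convex game is monotone, so the empty prefix gives $\nu(S)\ge\Pi(S)$.
Since $\gamma\le\nu\le\alpha\gamma$ forces $\nu$ to vanish on pathless coalitions, the first formula follows.

Let $\kappa$ be the right-hand side of~\eqref{eq:congestion}.
The path weights $\pcap(P)/\kappa$ respect all capacities, so $\Pi\le\kappa\gamma$.
Now suppose that $D$ is acyclic, let $e=(v,v')$ attain $\kappa$, and let $S$ be the union of the paths through $e$.
In a topological order, every other arc of $S$ ends no later than $v$ or starts no earlier than $v'$.
Thus every path in $S$ contains $e$, and $\Pi(S)=\kappa c(e)\ge\kappa\gamma(S)$.
This proves~\eqref{eq:congestion}.

Finally, let $\theta_1<\dots<\theta_r$ be the distinct capacities, and put $\theta_0=0$.
Then $\sum_{P\ni e}\pcap(P)=\sum_i(\theta_i-\theta_{i-1})n_i(e)$, where $n_i(e)$ counts the paths through $e$ of capacity at least $\theta_i$.
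In an acyclic network, dynamic programming computes these counts in polynomial time.
\end{proof}

In Example~\ref{ex:series}, each small arc lies on $2^{k-1}$ paths of capacity $1/k$, so $\alpha(D)\ge2^{k-1}$.
The multiplicative distance can thus be exponential while the additive distance tends to zero.

\subsection{Profit Sharing in Nearly Convex Flow Games}

Let $g$ be the funnel flow of Theorem~\ref{thm:additive}, and let $\Delta=1000(3J+1)\eps$.
Its support has at most $m$ paths, because each has a private arc.
By~\eqref{eq:funnelgame}, one routing serves all coalitions: whichever arcs withdraw, the surviving paths carry a flow within $\Delta$ of the new maximum.

The equal-division rule of~\cite{XZF26} can be applied to these paths and their weights $z_P$.
For $e\in S$, put
\[
x_{S,e}=\sum_{P:\,e\in P\subseteq S\cap E_g}\frac{z_P}{|P|}.
\]
Each payoff is nondecreasing in $S$.
The total payment is $\gamma_g(S)$, which lies between $\gamma(S)-\Delta$ and $\gamma(S)$.
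Every subcoalition $T\subseteq S$ receives at least $\gamma_g(T)\ge\gamma(T)-\Delta$.
The scheme is therefore exactly population monotonic, while efficiency and coalitional rationality hold up to $\Delta$.

\section{Conclusion}\label{sec:conclusion}

Funnels describe nearly convex flow games as well as convex ones.
With one arc per player, the defect, the distance to convex games, and the distance to convex flow games agree up to a factor $O(\log\log m)$.
The polynomial gap that occurs for arbitrary set functions is absent because separated flows can be made independent at little cost, and independent flows share one defect budget.

We have no example in which the ratio of distance to defect grows with $m$.
Whether Theorem~\ref{thm:additive} holds with an absolute constant, as it does for unit capacities, remains open.
Our proofs also rely on the freedom to delete any set of arcs.
They do not cover networks with public arcs or players who own several arcs.

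\end{document}
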